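# LOWER BOUNDS FOR COST OPERATOR ALGORITHMS FROM EVERY STARTING BASIS

Claude

*Autonomous unpublished manuscript*

The cell and area cost operator algorithms of Srinivasan and Thompson lower the costs of a starting basis to values given by row and column reduction, and stop when all of them have been restored. We construct nondegenerate $n\times n$ transportation problems on which both algorithms make $2^{\Omega(n)}$ pivots from *every* feasible starting basis, the optimal one included, however cells are selected and ties are broken. The number of pivots is always $\Omega(T/\log T)$, where $T$ is the total supply. A bound of $2^{\Omega(n/h)}$ holds for every way of restoring the costs in which the partially restored reduced costs take at most $h$ distinct values at a time. A second construction, with a prescribed start and selection rule, shows that the four known upper bounds are asymptotically exact, leading constants included.

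*Key words:* Transportation Problem, Cost Operator Algorithm, Parametric Programming, Starting Basis, Lower Bounds.

## 1. Introduction

Srinivasan and Thompson [9, Theorems 3 and 4] proved that their cell and area cost operator algorithms solve a nondegenerate $m\times n$ transportation problem with integer rims in at most $2T-1$ and $T$ steps respectively, where $T$ is the total supply. For a degenerate problem with $m\le n$, solved by perturbation, the bounds are $m(2T+1)-1$ and $m(T+1)$. These numbers can be exponential in the length of the input. Their proofs, however, use nothing about the starting basis or the order in which the cells are treated. Both choices are examined experimentally in [9], and one may hope that good choices lead to much better bounds.

We show that they do not. There are nondegenerate $n\times n$ problems, with $T$ exponential in $n$, on which the *shortest* execution of either algorithm has at least $T/(144n)$ pivots. Here the minimum is over all starting bases, all orders of the cells and all ways of breaking ties. The argument also covers area operators applied to subsets of the cells, and rules that switch among a limited number of unfinished cells. Some limit is necessary, since with unrestricted switching the same problems admit a short execution.

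We also determine the worst case. For a suitable starting basis, and a selection rule proposed in [9], each of the four upper bounds is attained to within a factor arbitrarily close to 1, again with $T$ exponential in $n$.

Exponential examples for network algorithms go back to Zadeh [10], whose doubling device underlies both of our constructions. His examples and their descendants [4, 5, 8] prescribe the start or the parametric direction. Black [1] and Black and Xue [2] allow every direction, but they prescribe the initial vertex and work with general polytopes. We know of no earlier exponential bound for a parametric network algorithm that holds from all starting bases of one problem. The obstacle lies in the algorithms, since transportation polytopes satisfy the Hirsch bound [3] and a polynomial primal network simplex method exists [7].

Section 2 fixes the notation and Section 3 analyzes a counting network. The problem with no good starting basis is defined in Section 4, and the lower bound is proved in Section 5. Section 6 treats unrestricted switching. Section 7 proves that the upper bounds are sharp.

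## 2. Notation and definitions

All our problems are square. The problem P is

$$\text{Minimize}\ \sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\ge0,$$

where $1\le i,j\le n$ and the *rims* $a_i,b_j$ are positive integers with $\sum a_i=\sum b_j=T$. It is *nondegenerate* if no nonempty proper set of rows has the same total as a set of columns.

Put $\varepsilon=1/n$. As in [9], the *perturbed problem* P′ is obtained by adding $\varepsilon$ to each $a_i$ and 1 to $b_n$. Multiplying the rims of P′ by $n$ gives a problem P″ with integer rims and total supply $n(T+1)$. It is nondegenerate, because its supplies are congruent to 1 and its demands to 0 modulo $n$. The algorithms below behave identically on P′ and P″.

The algorithms start from the dual solution $u_i=\min_j c_{ij}$, $v_j=\min_i(c_{ij}-u_i)$. In all our problems $c_{ii}=0$ and $c_{ij}\ge0$, so this solution is $u=v=0$. We describe the algorithms for that case.

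Choose any feasible basis $B$, and let $A$ be the set of its cells with positive cost. Give each cell of $A$ the *working cost* $\hat c_{ij}=0$, and put $\hat c_{ij}=c_{ij}$ elsewhere. Then $B$ is optimal for the working costs:

$$u_i+v_j\le \hat c_{ij}\ \text{ for all cells, with equality on } B. \tag{1}$$

**Definition 1.** A *run* is a finite sequence of the following moves that preserves (1) and ends with $A=\emptyset$.

(a) In a *raise*, the working costs of some cells of $A$ increase linearly, none beyond its true cost. The basis is fixed and $u,v$ change linearly. A cell that reaches its true cost is removed from $A$.

(b) In a *pivot*, a nonbasic cell with $u_i+v_j=\hat c_{ij}$ enters $B$ by a primal simplex exchange, and $u,v$ are unchanged. If the leaving cell is in $A$, it receives its true cost and is removed from $A$.

A *state* is any instant of a run, including the intermediate instants of a raise. In every state $A\subseteq B$ and $0\le\hat c\le c$. The set $A$ never grows, and $u,v$ vary continuously.

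The *cell cost operator algorithm* (A1) selects a cell of $A$ and raises it alone, pivoting whenever (1) blocks the raise. Only when that cell has left $A$ does it select another. The *area cost operator algorithm* (A2) raises all cells of $A$ at the same rate, again pivoting when blocked. A step in the sense of [9] contains at most one pivot, so lower bounds on pivots are lower bounds on steps.

**Definition 2.** A run has *width* at most $h$ if in every state the working costs of the cells of $A$ take at most $h$ distinct positive values.

Every execution of (A1) or (A2) has width at most 1. So does any scheme that selects a subset of $A$ and raises it uniformly until all of it has left $A$. A rule that switches between cells has width at most $h$ if at most $h$ cells are ever begun but unfinished at once.

We specify problems as networks, using Orden's transformation [6]. Let the nodes $1,\dots,n$ have integer net supplies $e_i$ with sum 0, and positive integer *buffers* $W_i$. Put

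$$a_i=W_i+\max(e_i,0),\qquad b_i=W_i+\max(-e_i,0),\qquad c_{ii}=0 .$$

An arc $i\to j$ is identified with the cell $(i,j)$. The off-diagonal shipments of a solution of P′ form a flow with net supplies $e'_i=e_i+\varepsilon$ for $i<n$ and $e'_n=e_n+\varepsilon-1$. Conversely, such a flow determines the diagonal shipments, and

$$x_{ii}\ge W_i-\min\{\text{inflow of } i,\ \text{outflow of } i\}. \tag{2}$$

## 3. The counter

The network of this section is an uncapacitated variant of Zadeh's [10], close to the form used by Disser and Skutella [5]. Its innermost level is split into $g$ small sources, whose supplies will come entirely from the perturbation.

**Definition 3.** Let $g,k\ge1$, and put $H_l=(g+1)2^{l-1}$ and $H=H_{k+1}$. The *counter* $C(g,k)$ has nodes $w_1,\dots,w_g$ at level 0 and nodes $y_l,z_l$ at level $l$, for $1\le l\le k+1$. The nodes $y_{k+1},z_{k+1}$ are its *terminals*, and the others are *inner* nodes. For $1\le r\le g$ and $1\le l\le k$ it has

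- the *straight* arcs $w_r\to y_1$, $\ y_l\to y_{l+1}$, $\ z_{l+1}\to z_l$, of length 0;
- the *crossing* arcs $w_r\to z_1$, of length $r$, and $y_l\to z_{l+1}$, $\ y_{l+1}\to z_l$, of length $H_l$.

We write $\ell_{ij}$ for the length of $i\to j$. Let $S_l$ be the total net supply of $w_1,\dots,w_g,y_1,\dots,y_l$ in P′. Let $D_l$ be the total net demand of $z_1,\dots,z_l$, with $D_0=0$. We assume that, for all $r$ and for $1\le l\le k$,

$$e'(w_r)>0,\qquad e'(y_l)>D_{l-1},\qquad -e'(z_l)>S_{l-1}. \tag{3}$$

A *counter flow* is a nonnegative flow on the arcs of the counter that has the prescribed net supply at every inner node. For such a flow, let $\alpha_l$ be the amount sent from $y_l$ to level $l+1$, and $\beta_l$ the amount received by $z_l$ from level $l+1$. Put $\alpha_0=S_0$ and $\beta_0=0$.

**Lemma 1.** *Every counter flow has $0<\alpha_l\le S_l$ and $0<\beta_l\le D_l$ for $1\le l\le k$.*

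**Proof.** Level $l$ receives $\alpha_{l-1}$ from level $l-1$ and sends $\beta_{l-1}$ to it. Conservation at $y_l$ and $z_l$ therefore gives

$$e'(y_l)-\beta_{l-1}\le\alpha_l\le e'(y_l)+\alpha_{l-1},\qquad -e'(z_l)-\alpha_{l-1}\le\beta_l\le -e'(z_l)+\beta_{l-1}.$$

The claim follows from (3) by induction. ∎

Node potentials $d$ are *compatible* with a counter flow if $d_i-d_j\le\ell_{ij}$ on every arc of the counter, with equality on the arcs that carry flow. Put $V_l=d(y_l)-d(z_l)$. We call $V=V_{k+1}$ the *tension*.

**Lemma 2.** *Let $d$ be compatible with a counter flow.*

(a) *Let $1\le l\le k$. If $V_{l+1}<H_l$, only straight arcs carry flow between levels $l$ and $l+1$, and $V_l=V_{l+1}$. If $V_{l+1}>H_l$, only crossing arcs do so, and $V_l=2H_l-V_{l+1}$. The node $w_r$ ships only to $y_1$ if $V_1<r$, and only to $z_1$ if $V_1>r$.*

(b) *If $V$ is one of the $H$ numbers $\frac12,\frac32,\dots,H-\frac12$, then the set of arcs carrying flow determines which one it is.*

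**Proof.** Since $\alpha_l$ and $\beta_l$ are positive,

$$d(y_l)=\min\{d(y_{l+1}),\,d(z_{l+1})+H_l\},\qquad d(z_l)=\max\{d(z_{l+1}),\,d(y_{l+1})-H_l\}.$$

Similarly $d(w_r)=\min\{d(y_1),\,d(z_1)+r\}$. Only arcs attaining these extrema can carry flow. This proves (a).

In (b), it follows from (a) and $H_{l+1}=2H_l$ that each $V_l$ lies in $\{\frac12,\dots,H_l-\frac12\}$. In particular no ties occur. The number of nodes $w_r$ shipping to $z_1$ is $V_1-\frac12$. Given $V_l$, the kind of arc used between levels $l$ and $l+1$ determines $V_{l+1}$. ∎

**Example 1.** For $g=1$ and $k=2$ we have $H=8$. The arcs in use, straight (S) or crossing (C), follow a Gray code.

| $2V$ | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
|---|---|---|---|---|---|---|---|---|
| Levels 2, 3 | S | S | S | S | C | C | C | C |
| Levels 1, 2 | S | S | C | C | C | C | S | S |
| Levels 0, 1 | S | C | C | S | S | C | C | S |

**Remark 1.** Suppose that throughout part of a run the shipments induce a counter flow with compatible potentials, and that the tension passes continuously from one end of $[0,H]$ to the other. By Lemma 2(b), that part of the run visits $H$ different solutions. Hence it contains at least $H-1$ pivots.

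## 4. A problem with no good starting basis

A counter alone does not suffice. A starting basis meets every row and column, so lowering its costs may disable every counter in the problem. We therefore use several counters and arrange two further properties. When the dual solution is near the optimum, only a few cells can remain in $A$, so some counter has its true costs. Moreover, an error in any dual variable puts that counter under tension.

Fix $k,h\ge1$, and put

$$K=2h+1,\qquad n=K(3k+2)+2,\qquad H=(k+1)2^k,\qquad M=4H .$$

Take $K$ disjoint copies of $C(k,k)$ and two more nodes $s,t$. Add an arc $s\to t$ of length 0. For each copy add

- the arcs $y_{k+1}\to t$ and $s\to z_{k+1}$, of length 0;
- the *guard* arcs $s\to w_r$ $(1\le r\le k)$ and $z_1\to t$, of length 1.

Number the nodes with $s=1$ and $t=n$, listing each copy in the order $w_1,\dots,w_k,y_1,\dots,y_{k+1},z_{k+1},\dots,z_1$. Then every arc $i\to j$ has $i<j$.

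The net supplies are

$$e(w_r)=0,\qquad e(y_l)=-e(z_l)=2^{l-1}\ \ (1\le l\le k+1),\qquad e(s)=-e(t)=K(2^{k+1}-1),$$

and every buffer is $W=K2^{k+2}$. After perturbation,

$$S_l=2^l-1+(k+l)\varepsilon,\qquad D_l=2^l-1-l\varepsilon .$$

Since $2k+1<n$, condition (3) holds for $1\le l\le k+1$. The positive net supplies add up to less than $W$, and in an acyclic flow no inflow exceeds this sum. Thus (2) gives

$$\text{if } x_{ij}=0 \text{ for all } i>j,\text{ then } x_{ii}>0\text{ for all } i. \tag{4}$$

To define the costs we use a standard Golomb ruler. Put

$$\phi(i)=M(ni^2+i),\qquad \Delta_{ij}=\phi(j)-\phi(i).$$

The numbers $\Delta_{ij}$ with $i<j$ are *distinct* positive multiples of $M$. Indeed, $\Delta_{ij}/M=(j-i)(n(i+j)+1)$ determines $j-i$ by its residue modulo $n$, and then determines $i+j$.

Let $c_{ii}=0$, let $c_{ij}=\Delta_{ij}+\ell_{ij}$ on the arcs, and let $c_{ij}=\phi(n)$ on all other cells. All off-diagonal costs are at least $M$, and

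$$c_{ij}-\Delta_{ij}\ge M\quad\text{if } i\ne j\text{ and }(i,j)\text{ is not an arc}. \tag{5}$$

Call this problem $\mathrm P(k,h)$. Its data are integers with $O(k+\log h)$ bits.

**Lemma 3.** *The diagonal cells and the arcs of length 0 form the unique optimal basis $B^*$ of $\mathrm P'(k,h)$. Every optimal dual solution has $u_i+v_j=\Delta_{ij}$ for all $i,j$.*

**Proof.** The arcs of length 0 form a spanning tree of the network, so $B^*$ is a basis. The tree flow is $\varepsilon$ on the arc leaving $w_r$, $S_l$ on the arc leaving $y_l$, and $D_l$ on the arc entering $z_l$. On $s\to t$ it is $e'(s)-KD_{k+1}>0$. By (4), all shipments on $B^*$ are positive.

The dual solution $u_i=-\phi(i)$, $v_j=\phi(j)$ is feasible and is tight exactly on $B^*$. So this is the only optimal primal solution. Any optimal dual solution must be tight on $B^*$, and this determines the sums $u_i+v_j$. ∎

## 5. The lower bound for every starting basis

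Consider a run of width at most $h$ on $\mathrm P'(k,h)$, from any feasible basis. We measure the error of the dual solution by

$$\rho=\max_{i,j}\,|u_i+v_j-\Delta_{ij}| .$$

This quantity varies continuously. Initially $u=v=0$, so $\rho\ge M>H+2$. At the end $\rho=0$, by Lemma 3. Hence there is a last state with $\rho=H+2$. We call that state and all subsequent ones *late*. Since $H\ge4$, every late state has

$$\rho\le H+2<M/2. \tag{6}$$

Put $d_i=u_i+\phi(i)$.

**Lemma 4.** *In every late state:*

(a) *$A$ has at most $h$ cells;*

(b) *every off-diagonal basic cell outside $A$ is an arc;*

(c) *$u_i+v_j-\Delta_{ij}=d_i-d_j$ for all $i,j$.*

**Proof.** A basic cell has $u_i+v_j=\hat c_{ij}\ge0$. By (6) it has $\Delta_{ij}>-M$, and so $i\le j$.

The cells of $A$ are basic and off the diagonal, so they have $i<j$. By (6), their working costs differ by less than $M/2$ from distinct positive multiples of $M$. These costs are therefore positive and distinct, and the bound on the width gives (a).

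A basic cell outside $A$ has $c_{ij}-\Delta_{ij}\le\rho<M$, so (b) follows from (5).

By (4) all diagonal cells are basic. Hence $v_j=-u_j$, which gives (c). ∎

**Lemma 5.** *In any state satisfying Lemma 4(c), we have $d_i-d_j\le\ell_{ij}$ on every arc, and*

$$\rho\le d_t-d_s+2 .$$

**Proof.** The first statement follows from $u_i+v_j\le\hat c_{ij}\le c_{ij}$, which holds whether or not the arc is in $A$. Every node lies on a directed path from $s$ to $t$ made of one guard arc and arcs of length 0. Therefore $d_s-1\le d_i\le d_t+1$ for all $i$. Finally, $\rho=\max_i d_i-\min_i d_i$. ∎

A copy of the counter is *intact* if no cell of $A$ lies in the row or column of any of its nodes. The guard arcs were needed in Lemma 5, and we now check that they do not disturb an intact copy.

**Lemma 6.** *In a late state, the shipments on an intact copy form a counter flow. The potentials $d$ are compatible with it, and the tension is $d_t-d_s$.*

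**Proof.** By Lemma 4(b), all flow entering or leaving a node of the copy travels on arcs. On each of these arcs that carries flow, $d_i-d_j=\ell_{ij}\ge0$. Thus $d$ does not increase in the direction of this flow. Also, Lemma 5 applied to the arcs of length 0 gives

$$d_s\le d_t,\qquad d_s\le d(z_l),\qquad d(w_r)\le d_t,\qquad d(y_l)\le d_t . \tag{7}$$

Each $w_r$ and $y_l$ has positive net supply, so some flow leaves it. As the network is acyclic, following the flow from $w_r$ leads to some $z_l$ of the copy or to $t$. By (7), $d(w_r)\ge d_s$. So the guard arc $s\to w_r$, which has length 1, carries no flow.

Each $z_l$ has positive net demand. Following the flow backwards from $z_1$ therefore leads to $s$, or to some $w_r$ or $y_l$ of the copy. By (7), $d(z_1)\le d_t$. So the guard arc $z_1\to t$ carries no flow either.

The inner nodes thus use only arcs of the counter, and we have a counter flow with compatible potentials $d$.

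By Lemma 1 and the case $l=k+1$ of (3), the supply of $y_{k+1}$ exceeds what it sends to $z_k$. Hence $y_{k+1}\to t$ carries flow, and $d(y_{k+1})=d_t$. In the same way, the demand of $z_{k+1}$ exceeds what it receives from $y_k$. Hence $s\to z_{k+1}$ carries flow, and $d(z_{k+1})=d_s$. ∎

**Theorem 1.** *Let $k,h\ge1$ and $n=(2h+1)(3k+2)+2$. On the nondegenerate $n\times n$ problem $\mathrm P''(k,h)$, every run of width at most $h$, from every feasible starting basis, makes at least $(k+1)2^k-1$ pivots.*

**Proof.** We may work with $\mathrm P'(k,h)$. In the first late state $A$ has at most $h$ cells, and each meets at most two copies. So one of the $2h+1$ copies is intact. It remains intact, because $A$ never grows.

By Lemmas 5 and 6, the tension of this copy in the first late state is at least $\rho-2=H$. In the final state $\rho=0$, so its tension is 0. Lemma 6 holds in all states between these two, and Remark 1 gives at least $H-1$ pivots. ∎

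**Corollary 1.** *For each $k\ge1$ there is a nondegenerate problem of order $n=9k+8$, with $O(n)$-bit integer data and total supply $T=2^{\Theta(n)}$, on which every execution of* (A1) *or* (A2) *makes at least $T/(144n)$ pivots.*

**Proof.** Take $\mathrm P''(k,1)$, for which $W=12\cdot2^k$. Its total supply $T$ lies between $n^2W$ and $n(n+1)W=108nH$. Since $H\ge4$, we have $H-1\ge\frac34H\ge T/(144n)$. ∎

Consequently no starting rule, selection rule or tie-breaking rule, however expensive to compute, can lower the nondegenerate bounds of [9] to $o(T/\log T)$. We do not know whether the logarithm can be removed.

**Remark 2.** The algorithms of [9] stop only when $A=\emptyset$. If each basis is also tested for optimality under the true costs, a start at $B^*$ of course takes no pivots. The bound of Theorem 1 still holds for every starting basis that omits the single cell $(s,t)$. To see this, cut the run at the first state with basis $B^*$. The diagonal is then basic, so Lemma 4(c) holds. The cell $(s,t)$ is basic and not in $A$, so $d_t=d_s$, and Lemma 5 gives $\rho\le2$. The proof of Theorem 1 needs nothing more about the final state.

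Theorem 1 may be compared with the results of Black [1] and of Black and Xue [2]. They build polytopes on which all shadow paths from a designated vertex, or all coherent monotone paths for a designated objective, are exponentially long. The construction in [2] also combines several copies of a bad example, rotated so as to cover all directions. In those results the objective moves along a line. In a run it moves along a polygonal path, chosen adaptively from any vertex, but subject to the bound on the width. Neither kind of result contains the other.

## 6. The effect of switching between cells

Theorem 1 gives a superpolynomial bound whenever $h=o(n/\log n)$. For our problems this range cannot be extended by more than a logarithmic factor.

**Theorem 2.** *On $\mathrm P''(k,h)$ there is a run from $B^*$, of width at most $n-1$, that consists of $O(n^5k)$ raises of single cells and has no pivots.*

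**Proof.** Initially $A$ consists of the $n-1$ arcs of length 0, whose true costs are $\Delta_{ij}<\phi(n)$. Suppose that each has working cost $\lambda\Delta_{ij}$, where $0\le\lambda<1$. Then $u_i+v_j=\lambda\Delta_{ij}$ for all cells. The slack of a nonbasic cell in (1) is

$$(1-\lambda)c_{ij}+\lambda(c_{ij}-\Delta_{ij})\ \ge\ \psi(\lambda),\qquad\text{where } \psi(\lambda)=(1-\lambda)M+\lambda .$$

Raising one basic cost changes each sum $u_i+v_j$ by at most the amount of the raise. Let $\delta=\min\{1-\lambda,\ \psi(\lambda)/(n\phi(n))\}$. We can then pass from $\lambda$ to $\lambda+\delta$ by raising the cells of $A$ one after another, without violating (1).

Every such round except the last multiplies $\psi$ by

$$1-\frac{M-1}{n\phi(n)}\le1-\frac1{4n^4}.$$

Since $\psi(0)=M$ and $\psi\ge1$, there are at most $4n^4\ln M+1=O(n^4k)$ rounds. ∎

In the experiments of [9, Section 4], leaving a cell unfinished was never advantageous. Theorems 1 and 2 show that it can save an exponential factor. The run in Theorem 2 starts at the optimum and ends raises before they are blocked, so we do not offer it as a solution method.

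## 7. Sharpness of the upper bounds

We now choose the starting basis ourselves and drive a single counter back and forth many times. For (A1) we use the *largest shipment rule*, which selects a cell of $A$ with maximum $x_{ij}$. This is Rule (1) of [9].

Fix $\mu\ge1$ and $k\ge2$, and put

$$g=\mu^2k,\qquad L=4\mu k+1,\qquad Q=2^{k-1}.$$

Take one counter $C(g,k)$, so that now $H=2(g+1)Q$. Join its terminals by a path with nodes $\tau_0=y_{k+1},\tau_1,\dots,\tau_L=z_{k+1}$. The $i$-th arc $f_i$ of the path joins $\tau_{i-1}$ and $\tau_i$, and is directed from the node of even index to the node of odd index. We call these arcs *links*. There are $n=g+2k+L+1$ nodes, and $z_1$ is given the number $n$.

The nodes $w_r$, $y_1$ and $z_1$ have net supply 0. The other net supplies are

$$e(y_l)=-e(z_l)=2^{l-2}\quad(2\le l\le k),$$
$$e(\tau_0)=-e(\tau_L)=Q+1,\qquad e(\tau_i)=(-1)^i(2Q+2)\quad(0<i<L).$$

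The buffer is $Q$ at $y_l$ and $z_l$ for $1\le l\le k+1$, and 1 at all other nodes. Summing the supplies gives

$$T=(L+2k+3)Q+g+2L-2 . \tag{8}$$

These rims are degenerate, since the row and the column of $w_1$ both have rim 1. After perturbation $S_0=g\varepsilon$, and for $1\le l\le k$

$$S_l=2^{l-1}-1+(g+l)\varepsilon<Q,\qquad D_l=2^{l-1}-l\varepsilon<Q .$$

Since $g+k<n$, condition (3) holds.

The cost of a counter arc is its length. The links have positive costs, which are chosen below. All remaining off-diagonal cells have a common cost $\Lambda$ that exceeds $n$ times the largest cost of an arc.

**Lemma 7.** *Every nonnegative flow on the arcs with net supplies $e'$ defines a solution of* P′ *that is positive on all links and all diagonal cells.*

**Proof.** The flow restricts to a counter flow. Let $F$ be the net flow into $y_{k+1}$ along counter arcs. By Lemma 1, $-D_k\le F\le S_k$, so $|F|<Q$. Conservation at $\tau_0,\dots,\tau_{i-1}$ gives

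$$x(f_i)=Q+1+(-1)^{i-1}(F+i\varepsilon)>0 . \tag{9}$$

The inflow of $y_l$ is at most $\alpha_{l-1}<Q$, and the outflow of $z_l$ is at most $\beta_{l-1}<Q$. Every other node has no inflow or no outflow. Now apply (2). ∎

The straight arcs and the links form a spanning tree. Its flow is $\varepsilon$, $S_l$ or $D_l$ on the straight arcs, and is given by (9) with $F=S_k$ on the links. By Lemma 7, this tree and the diagonal form a feasible basis $B^0$ of P′. For this start, $A$ is the set of links.

**Lemma 8.** *In a run from $B^0$, a link leaves $A$ only by reaching its true cost. In every state the shipments induce a counter flow compatible with the potentials $u$, and the tension is*

$$V=\sum_{i=1}^L(-1)^{i-1}\hat c(f_i). \tag{10}$$

**Proof.** Let $X$ be the current solution and $X^0$ the initial one. Suppose that $X$ uses a cell of cost $\Lambda$. Decomposing $X^0-X$ into cycles gives a feasible change of $X$ that decreases this shipment and increases at most $n$ shipments, all in $B^0$. This change lowers the total working cost, contrary to (1).

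So the flow uses only arcs. By Lemma 7, the links and the diagonal cells are always basic. It follows that no link leaves $A$ in a pivot, and that $v=-u$. The counter arcs have their true costs, so (1) gives compatibility. Summing the equalities (1) along the path gives (10). ∎

We use two choices of link costs. In problem $\mathrm P_1$ every link has cost $H$. In problem $\mathrm P_2$, for $j=0,1,\dots$, the links $f_{4j+1},f_{4j+3}$ have cost $(2j+1)H$ and the links $f_{4j+2},f_{4j+4}$ have cost $(2j+2)H$, as far as these links exist.

**Theorem 3.** *For every $\eta>0$ there is a $\mu$ such that the following hold for all large $k$, from the starting basis $B^0$ and however ties are broken.*

(A) *With the largest shipment rule,* (A1) *makes at least $(2-\eta)\,n(T+1)$ pivots on $\mathrm P'_1$.*

(B) *Algorithm* (A2) *makes at least $(1-\eta)\,n(T+1)$ pivots on $\mathrm P'_2$.*

*For fixed $\mu$ these problems have $T=2^{\Theta(n)}$.*

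**Proof.** (A) If $V=0$, Lemma 2(a) shows that only the straight arcs of the counter are used, so $F=S_k>0$. By (9), every odd link then carries more than every even link.

If $V=H$, Lemma 2(a) shows that crossing arcs are used between levels $k$ and $k+1$, that $V_k=0$, and that straight arcs are used at all lower levels. Then $F=-D_k<-L\varepsilon$, and every even link carries more than every odd link.

Initially $V=0$. By (10), restoring an odd link increases $V$ by $H$, and restoring an even link decreases it by $H$. The rule therefore selects odd and even links alternately, and $V$ traverses $[0,H]$ exactly $L$ times. By Remark 1 there are at least $L(H-1)\ge2gLQ$ pivots.

(B) Let $\lambda$ be the common working cost of the links in $A$, and put $N=(L+1)/2$, which is odd. For each $l<N$ there are two links of true cost $lH$, both with sign $(-1)^{l-1}$ in (10). The remaining link $f_L$ has true cost $NH$ and sign $+1$. Hence, for $1\le l\le N$ and $(l-1)H<\lambda<lH$,

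$$\frac{dV}{d\lambda}=1+2\sum_{j=l}^{N-1}(-1)^{j-1}=(-1)^{l-1}.$$

So $V$ traverses $[0,H]$ exactly $N$ times, and there are at least $N(H-1)\ge gLQ$ pivots.

Finally, $n=(\mu^2+4\mu+2)k+2$. By (8), $T=2^{\Theta(n)}$ for fixed $\mu$, and

$$\lim_{k\to\infty}\frac{gLQ}{n(T+1)}=\frac{\mu^2}{\mu^2+4\mu+2}\cdot\frac{4\mu}{4\mu+2}.$$

The right side tends to 1 as $\mu\to\infty$, which proves both estimates. ∎

**Corollary 2.** *As bounds over all starting bases and selection rules, none of $2T-1$ and $T$ (for nondegenerate problems) or $m(2T+1)-1$ and $m(T+1)$ (for perturbed degenerate problems) can be multiplied by a constant less than 1.*

**Proof.** For the last two bounds this is Theorem 3, with $m=n$. For the first two, apply Theorem 3 to the nondegenerate problems $\mathrm P''_1$ and $\mathrm P''_2$, whose total supply is $n(T+1)$. ∎

Thus the factor 2 between the cell and area bounds and the factor $m$ introduced by perturbation both occur in actual executions.

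## References

[1] A.E. Black, "Exponential lower bounds for many pivot rules for the simplex method", arXiv:2403.04886 (2024).

[2] A.E. Black and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent", arXiv:2607.11628 (2026).

[3] S. Borgwardt, J.A. De Loera and E. Finhold, "The diameters of network-flow polytopes satisfy the Hirsch conjecture", *Mathematical Programming* 171 (2018) 283–309.

[4] P.J. Carstensen, "Complexity of some parametric integer and network programming problems", *Mathematical Programming* 26 (1983) 64–75.

[5] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty", *ACM Transactions on Algorithms* 15 (2019); arXiv:1311.5935.

[6] A. Orden, "The transshipment problem", *Management Science* 2 (1956) 276–285.

[7] J.B. Orlin, "A polynomial time primal network simplex algorithm for minimum cost flows", *Mathematical Programming* 78 (1997) 109–129.

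[8] G. Ruhe, "Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh", *Zeitschrift für Operations Research* 32 (1988) 9–27.

[9] V. Srinivasan and G.L. Thompson, "Cost operator algorithms for the transportation problem", *Mathematical Programming* 12 (1977) 372–391.

[10] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* 5 (1973) 255–266.
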